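# A distribution-free product inequality for the latent scale-invariant $R^2$ via normal scores

Claude

*Autonomous unpublished manuscript*

## Abstract

Under the Semiparametric Gaussian Copula (SGC), the latent $R^2$ of a binary outcome obeys Yule's product formula: a new predictor multiplies the unexplained latent variance by one minus its squared partial correlation. We show that this formula survives as an inequality when the model is dropped. We extend the latent $R^2$ to arbitrary predictors through the normal-scores rank statistic of the best score, and prove that every joint distribution with a nonconstant binary outcome satisfies
$$1-R_+^2\le(1-R^2)(1-\bar r^2).$$
Here $R$ and $R_+$ are the latent correlations before and after a predictor is added, and $\bar r$ is a weighted mean of its stratum-specific latent correlations, with weights determined by the baseline risk and its distribution. The predictors may have any type, dimension and dependence. If $0<R,\bar r<1$, equality holds exactly when the risk is a probit function of two independent normal scores, so SGC is the least favourable model. Among nondecreasing square-integrable rank scores bridged through SGC, only normal scores satisfy the inequality. In particular, it fails for the Kendall, Spearman, Wilcoxon and Quadrant versions of the latent $R^2$. We also find the exact range of the optimal Area Under the Curve (AUC) given the latent $R^2$ and the prevalence.

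## 1. Introduction

Rank statistics such as AUC describe how well a predictor separates cases from controls, and they do not depend on its scale. They offer no evident rule for combining predictors. The classical $R^2$ has such a rule. Yule (1907) showed that
$$1-R^2=\prod_{j=1}^k(1-r_j^2),\tag{1}$$
where $r_j$ is the partial correlation between the outcome and the $j$th predictor given the earlier ones.

Dey and Zipunnikov (2019) related these two kinds of summary. Working in the SGC of Fan et al. (2017), they converted rank statistics into a latent $R^2$ through bridging functions that depend on the prevalence. Wray et al. (2010) used a similar conversion in genetics, and Dey and Zipunnikov (2022) developed the model for multivariate mixed data. Within SGC the latent $R^2$ inherits (1). The 2019 paper names its reliance on SGC as a limitation, and asks for extensions to ties and multivariate mixed predictors and for a multivariate link with AUC. These points lead to one question: does a latent $R^2$ computed from ranks still behave like explained variance when there is no latent Gaussian vector?

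We show that it does, in the direction that gives a guarantee, if the ranks are converted to normal scores. Theorem 1 states that the left side of (1) is at most the right side for every joint distribution, with $r_j$ a weighted mean of stratum-specific coefficients. Apart from boundary cases, equality characterizes the Gaussian threshold form of the risk. Theorem 2 shows that every other nondecreasing square-integrable score violates the inequality. Theorem 3 gives the exact range that replaces the AUC bridge outside SGC.

Standard formulas for combining markers assume normality (Su and Liu, 1993), and recent work examines departures from it by simulation (Sabroso-Lasa et al., 2026). Composition theorems for tests allow dependence, but start from bounds on entire conditional ROC curves (Dong et al., 2022). We use one rank statistic per stratum. Coefficients built from the average of a concave function of the risk, such as that of Azadkia and Chatterjee (2021), satisfy a product formula by telescoping. A rank statistic does not telescope, because it compares subjects from different strata. Dreyfuss et al. (2012) bounded AUC in terms of prevalence and variance explained on the observed scale, and Theorem 3 is a counterpart on the latent scale.

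The closest precedents for Theorem 1 are the extremal properties of normal scores (Chernoff and Savage, 1958) and of optimal coupling with a normal variable (Tanaka, 1973). Our proof uses the martingale of Bass (1983), whose connection with such couplings is developed by Backhoff-Veraguas et al. (2020). It also draws on the martingale proofs of Bobkov's (1997) isoperimetric inequality (Capitaine et al., 1997; Barthe and Maurey, 2000), and on Eldan's (2015) comparison with a half-space by a change of time. To our knowledge the inequality itself is new.

Section 2 defines the latent $R^2$ without a model. Section 3 states the main results, Section 4 gives applications, and Section 5 discusses limitations. Proofs are collected in the Appendix.

## 2. Latent $R^2$ and Rank Statistics

Let $Y$ be binary with prevalence $p=P(Y=1)\in(0,1)$. Write $\Phi$ and $\phi$ for the standard normal distribution function and density, and put $\Delta=\Phi^{-1}(1-p)$. Define
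$$I(u)=\phi\{\Phi^{-1}(u)\},\qquad I(0)=I(1)=0.$$
Then $I(p)=\phi(\Delta)$, and $I'=-\Phi^{-1}$ and $I''=-1/I$ on $(0,1)$. A predictor $X$ may take values in any measurable space. Its risk is $\eta=P(Y=1\mid X)$.

The *normal score* of a real variable $S$ with distribution function $F$ is
$$Z_S=\Phi^{-1}\big[F(S-)+\upsilon\{F(S)-F(S-)\}\big],$$
where the independent uniform variable $\upsilon$ breaks ties. The variable $Z_S$ is standard normal, and $S$ is almost surely a nondecreasing function of it. We use the rank statistic
$$r_N(S)=E(YZ_S)/I(p).$$
This is Pearson's (1909) biserial correlation applied to normal scores, or a normalized van der Waerden statistic.

For a random variable $\xi$ with values in $[0,1]$, put
$$N(\xi)=\int_0^1I\{P(\xi>t)\}\,dt.$$
The following fact is classical.

**Lemma 1.** *If $G$ is standard normal, then $E(\xi G)\le N(\xi)$. Equality holds if and only if $\xi$ is almost surely a nondecreasing function of $G$.*

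**Definition 1.** The **latent correlation** of $Y$ with $X$ is $R(X)=N(\eta)/I(p)$. Its square is the **latent $R^2$**.

**Lemma 2.**

1. *$R(X)$ is the maximum of $r_N(S)$ over real scores $S=s(X)$. It is attained whenever $\eta$ is a nondecreasing function of $S$.*
2. *$0\le R(X)\le1$. It equals $0$ if and only if $Y$ is independent of $X$, and equals $1$ if and only if $Y$ is almost surely a function of $X$.*
3. *If $\eta=\Phi\{(cZ-\Delta)/(1-c^2)^{1/2}\}$, with $Z$ standard normal and $0\le c<1$, then $R(X)=c$.*

The definition is invariant under invertible transformations of $X$, and it covers ties and mixed data types.

## 3. Semiparametric Gaussian Copula as the Least Favourable Model

### 3.1 The product formula under the copula

Under SGC, $Y=1\{U>\Delta\}$ and each continuous predictor $X_j$ is a strictly increasing transformation of $V_j$. The vector $(U,V_1,\dots,V_k)$ is centred normal, with unit variances and nonsingular correlation matrix $\Sigma$. Apply part 3 of Lemma 2 with $cZ=E(U\mid V)$. This gives
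$$R(X)^2=\Sigma_{YX}\Sigma_{XX}^{-1}\Sigma_{XY}.$$
Thus Definition 1 agrees with both the univariate and the multivariate latent $R^2$ of Dey and Zipunnikov (2019).

Given $X_1,\dots,X_{j-1}$, the pair $(Y,X_j)$ again follows SGC. Its prevalence varies between strata, but its latent correlation is always the absolute partial correlation of $U$ and $V_j$. Formula (1) is therefore an identity between rank statistics, and we can ask what becomes of it for other distributions.

### 3.2 The product inequality

Let $X$ be a baseline predictor and $T$ a new one, both arbitrary. Write
$$\eta=P(Y=1\mid X),\quad\eta_+=P(Y=1\mid X,T),\quad R=R(X),\quad R_+=R(X,T).$$
Applying Definition 1 within a stratum of $X$, where the prevalence is $\eta$, gives the *stratum-specific latent correlation*
$$r(X)=\frac1{I(\eta)}\int_0^1I\{P(\eta_+>t\mid X)\}\,dt\in[0,1].$$
We set $r(X)=1$ when $\eta\in\{0,1\}$. Such strata will have weight zero.

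To define the weights, let $Q$ be a nondecreasing function that maps a standard normal variable to the law of $\eta$. Let $W$ be a standard Brownian motion on $[0,1]$, and put
$$m(t,x)=E\{Q(W_1)\mid W_t=x\},\qquad M_t=m(t,W_t),\qquad\sigma_t=\partial_xm(t,W_t)\quad(t<1).$$
Set $M_1=Q(W_1)$ and
$$L_t=\exp\Big\{-\frac12\int_0^t\frac{\sigma_s^2}{I(M_s)^2}\,ds\Big\},\qquad\omega(u)=I(u)\,E(L_1\mid M_1=u).\tag{2}$$
The function $\omega$ depends only on the law of $\eta$, and $\omega(\eta)>0$ almost surely on $\{0<\eta<1\}$. If the baseline follows SGC, then $L_t^2=1-R^2t$, so $\omega$ is proportional to $I$.

**Definition 2.** The **partial latent correlation** of $Y$ with $T$ given $X$ is
$$\bar r=\frac{E\{\omega(\eta)\,r(X)\}}{E\{\omega(\eta)\}}.$$
If $R=1$, the denominator vanishes and we set $\bar r=1$.

**Theorem 1.** *For every joint distribution of $(Y,X,T)$ with $0<p<1$,*
$$1-R_+^2\le(1-R^2)(1-\bar r^2).\tag{3}$$
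*Suppose that $0<R<1$ and $0<\bar r<1$. Then equality holds if and only if there are standard normal variables $Z_1=z_1(X)$ and $Z_2=z_2(X,T)$, with $Z_2$ independent of $X$, such that almost surely*
$$\eta_+=\Phi\left\{\frac{RZ_1+\bar r(1-R^2)^{1/2}Z_2-\Delta}{(1-R^2)^{1/2}(1-\bar r^2)^{1/2}}\right\}.\tag{4}$$

The proof is in Appendix A.2. Condition (4) says that $(Y,Z_1,Z_2)$ follows SGC and that the predictors carry no further information about $Y$. Hence, for all $p,R,\bar r\in(0,1)$, SGC gives the smallest possible value of $R_+$.

The weights are not needed if the stratum-specific coefficients have a common lower bound. If $r(X)\ge\rho\ge0$ almost surely, then (3) holds with $\rho$ in place of $\bar r$.

Induction gives the distribution-free form of (1).

**Corollary 1.** *Let $X_1,\dots,X_k$ be arbitrary predictors. Put $\bar r_1=R(X_1)$, and let $\bar r_j$ be the partial latent correlation of $Y$ with $X_j$ given $X_1,\dots,X_{j-1}$. Then*
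$$1-R(X_1,\dots,X_k)^2\le\prod_{j=1}^k(1-\bar r_j^2),$$
*with equality under SGC.*

The obvious argument does not prove (3). Let $Z_1$ be the normal score of $\eta$, and let $Z_2$ be the normal score of $\eta_+$ within its stratum. If $r(X)\ge\rho$, then Lemma 1 applied to linear combinations of $Z_1$ and $Z_2$ gives
$$R_+^2\ge R^2+\rho^2\{EI(\eta)/I(p)\}^2.$$
Theorem 1 replaces the last factor by $1-R^2$, which can be larger by an unbounded ratio. For example, let $\eta=\Phi(\pm s)$ with equal probabilities. The two factors are then $e^{-s^2}$ and $4\Phi(s)\Phi(-s)$. Our proof lets the coefficients of the combination depend on the baseline risk, while keeping the combination exactly normal.

### 3.3 Other rank statistics

Let $J$ be a nonconstant nondecreasing function with $EJ(Z)=0$ and $EJ(Z)^2<\infty$ for standard normal $Z$. The rank statistic $E\{YJ(Z_S)\}$ has the SGC bridging function
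$$G_J(r,p)=\int\{\Phi_2(\Delta,v,r)-\Phi(\Delta)\Phi(v)\}\,dJ(v),$$
where $\Phi_2$ is the standard bivariate normal distribution function. This follows from Hoeffding's covariance formula.

As $r$ runs from $0$ to $1$, $G_J$ increases continuously and strictly from $0$ to $E[J(Z)1\{Z>\Delta\}]$. That interval contains $E\{\eta J(Z_\eta)\}$. We can therefore define $R_J(X)\in[0,1]$ by
$$G_J\{R_J(X),p\}=E\{\eta J(Z_\eta)\}.$$
Within a stratum we use the same definition with the stratum's prevalence.

All the coefficients $R_J$ coincide under SGC. A linear $J$ gives Definition 1. The choice $J=\Phi-1/2$ gives the Kendall, Spearman and Wilcoxon versions in Dey and Zipunnikov (2019), and $J=\operatorname{sgn}$ gives their Quadrant version.

**Theorem 2.** *Suppose that $J$ is as above and is not linear. For all $p,R,r\in(0,1)$ there are independent continuous predictors $X,T$ and an outcome with prevalence $p$ such that:*

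1. *the risk is smooth and strictly increasing in both predictors;*
2. *$R_J(X)=R$, and the $J$-coefficient of $T$ equals $r$ in every stratum of $X$;*
3. *$1-R_J(X,T)^2>(1-R^2)(1-r^2)$.*

The proof is in Appendix A.3. Within SGC the choice of rank statistic affects only estimation. Outside SGC it decides whether the product formula can overstate the value of a panel of predictors.

## 4. Applications

### 4.1 The range of AUC for a given latent $R^2$

Let $A$ be the largest AUC of a score $s(X)$, with ties counted as one half. Exchanging cases and controls changes neither $A$ nor $R$, so assume $p\le1/2$. Define the continuous decreasing function
$$H(v)=\begin{cases}I(v)/v,&0<v\le1/2,\\4\phi(0)(1-v),&1/2\le v\le1.\end{cases}$$

**Theorem 3.** *Let $0<p\le1/2$ and $0<R<1$. Put $z=(\Delta^2-\log R^2)^{1/2}$, and let $v$ solve $H(v)=RH(p)$. Over all distributions with prevalence $p$ and latent correlation $R$, the possible values of $A$ are exactly those satisfying*
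$$\frac{\Phi(z)\Phi(-z)}{p(1-p)}\le2A-1\le\frac{1-v}{1-p}.\tag{5}$$

The proof is in Appendix A.4. For $p=1/2$ the upper bound is $2A-1\le R$. The reference line in Figure 1 of Dey and Zipunnikov (2019) is thus an exact boundary at that prevalence.

For $R^2=0.5$, the range of $A$ is approximately $[0.82,0.85]$ at $p=0.5$ and $[0.83,0.91]$ at $p=0.1$. The SGC values are $0.83$ and $0.88$.

The lower bound in (5) increases with $R$. Corollary 1 therefore gives the following guarantee.

**Corollary 2.** *For arbitrary predictors and $0<p<1$, suppose that $R_0^2=1-\prod_j(1-\bar r_j^2)$ is positive. Put $z_0=(\Delta^2-\log R_0^2)^{1/2}$. Then the optimal AUC of $(X_1,\dots,X_k)$ satisfies*
$$A\ge\frac12+\frac{\Phi(z_0)\Phi(-z_0)}{2p(1-p)}.$$

The upper bound in (5) can be used within strata. It converts a stratum's AUC and prevalence into a lower bound on $r(X)$, which can then be inserted in Corollary 2.

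### 4.2 Multivariate continuous predictor

If only marginal statistics are available, Lemma 1 gives an elementary bound that needs no model for the outcome.

**Proposition 1.** *Suppose that the continuous predictors $X_1,\dots,X_k$ have a Gaussian copula with nonsingular correlation matrix $\Sigma_{XX}$, and that $Y$ depends on them arbitrarily. Let $c_j=r_N(X_j)$. Then*
$$c^{\top}\Sigma_{XX}^{-1}c\le R(X)^2\le1.$$
*If $c\ne0$, the first inequality is an equality if and only if $\eta$ is a nondecreasing function of $c^{\top}\Sigma_{XX}^{-1}V$, where $V_j=Z_{X_j}$.*

Thus the two-step multivariate $R^2$, computed from normal scores, is conservative under a misspecified outcome model. Through (5) it also bounds the optimal AUC from below. Under the full SGC, the outcome and this index form a bivariate SGC, so the univariate AUC bridge applies exactly.

### 4.3 Ordinal, truncated and continuous outcomes

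Let $Y$ now be any nonconstant real outcome, with law $\nu$. Put $p_y=P(Y>y)$ and $\eta_y=P(Y>y\mid X)$, and define
$$R(X)=\int N(\eta_y)\,d\nu(y)\Big/\int I(p_y)\,d\nu(y).$$
For binary $Y$ this is Definition 1. If $Y$ is a nondecreasing function of the variable $U$ in Section 3.1, then $R(X)^2=\Sigma_{YX}\Sigma_{XX}^{-1}\Sigma_{XY}$, whatever the margin of $Y$.

**Corollary 3.** *Let $0\le\rho\le1$. Suppose that, for $\nu$-almost every $y$, the stratum-specific latent correlation of $1\{Y>y\}$ with $T$ given $X$ is almost surely at least $\rho$. Then*
$$1-R(X,T)^2\le\{1-R(X)^2\}(1-\rho^2).$$

### 4.4 Complex survey designs

Like the Wilcoxon statistic, $r_N$ needs only single-participant weights. Return to binary $Y$ and fix a score $S$ with a continuous distribution. Order the sample by $S$, and let $0=c_0<c_1<\dots<c_n=1$ be the cumulative normalized survey weights. Evaluating $r_N$ at the weighted empirical law gives
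$$\hat r_N=\frac1{I(\hat p)}\sum_{i=1}^nY_{(i)}\{I(c_{i-1})-I(c_i)\},$$
where $\hat p$ is the weighted prevalence.

If the weighted empirical law of $(Y,S)$ converges weakly in probability to the population law, then $\hat r_N\to r_N(S)$ in probability. The limit is a lower bound for $R(X)$, and equals it when the risk is nondecreasing in $S$. Appendix A.5 contains the proofs for Sections 4.2–4.4.

## 5. Discussion

The latent $R^2$ was introduced as a parameter of a Gaussian model. Computed from normal scores, it is defined for every distribution, and the Gaussian product formula becomes a lower bound on explained variation. The model enters only as the case in which the bound is attained.

The results have several limitations. They concern the best score in the population, which a fitted score may not match. The partial coefficient requires conditional ranks, and we have not studied its estimation for a high-dimensional baseline. Corollary 2 chains two bounds that have different extremal distributions, so we do not claim that it is sharp. Finally, the equality statement is qualitative. A bound on the distance from (4) in terms of the gap in (3) could lead to a test of the Gaussian threshold model.

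## Appendix: Technical details and proofs

### A.1 Proofs of Lemmas 1 and 2

Let $D$ be an event with probability $u\in(0,1)$, and put $c=\Phi^{-1}(1-u)$. The variable $(G-c)(1\{G>c\}-1_D)$ is nonnegative and has mean $I(u)-E(G1_D)$. Hence $E(G1_D)\le I(u)$, with equality if and only if $D=\{G>c\}$ up to a null set. The cases $u=0,1$ are trivial.

Now integrate over $t$, using $\xi=\int_0^11\{\xi>t\}\,dt$. This proves the inequality in Lemma 1. Equality holds exactly when almost every level set of $\xi$ is an upper level set of $G$. By the same integral representation, this means that $\xi$ is a nondecreasing function of $G$.

Part 1 of Lemma 2 follows because $E(YZ_S)=E(\eta Z_S)$.

For part 2, let $g(t)=P(\eta>t)$, so that $\int_0^1g=p$. Strict concavity of $I$ gives $N(\eta)\le I(p)$. Equality holds exactly when $g=p$ almost everywhere, that is, when $\eta\in\{0,1\}$ almost surely. Also, $N(\eta)=0$ exactly when $g\in\{0,1\}$ almost everywhere, that is, when $\eta$ is constant.

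For part 3, put $U=cZ+(1-c^2)^{1/2}Z'$ with $Z'$ an independent standard normal variable. Then
$$N(\eta)=E(Z\eta)=E[Z1\{U>\Delta\}]=cE[U1\{U>\Delta\}]=c\phi(\Delta).\qquad\square$$

### A.2 Proof of Theorem 1

**Step 1: a coupling.** Enlarge the probability space by two uniform variables, a Brownian bridge $W^\circ$ and a standard normal variable $Z_3$. Take these to be mutually independent and independent of $(Y,X,T)$.

Use the first uniform variable to form the normal score $Z_1$ of $\eta$, and set $W_t=tZ_1+W_t^\circ$. Then $W$ is a Brownian motion in its own filtration, and $Q(W_1)=\eta$. All stochastic integrals below refer to this filtration. Define $M$, $\sigma$ and $L$ from this $W$ as in (2).

Use the second uniform variable to form the normal score $Z_2$ of $\eta_+$ under its conditional law given $X$. Then $Z_2$ is standard normal and independent of $(X,W)$. Given $X$, the pair $(\eta_+,Z_2)$ is independent of $W$. Lemma 1, applied conditionally, gives
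$$E(\eta_+\mid X,W)=\eta,\qquad E(\eta_+Z_2\mid X,W)=r(X)I(\eta).\tag{A1}$$
Since $W$ depends on $X$ only through $\eta$, we also have
$$E\{L_1I(\eta)\mid X\}=\omega(\eta).\tag{A2}$$

**Step 2: a conservation identity.** The bounded martingale $M$ is continuous on $[0,1]$ and satisfies
$$M_t=p+\int_0^t\sigma_s\,dW_s,\qquad\sigma_s\ge0,\qquad E\int_0^1\sigma_s^2\,ds<\infty.$$
Because $0<p<1$, we have $0<M_t<1$ for $t<1$. On $\{0<\eta<1\}$ the whole path stays in a compact subset of $(0,1)$, so $L_1>0$ there. This proves the positivity of $\omega$ stated after (2).

Put $h_t=L_t\sigma_t/I(M_t)$ and $B_t=\int_0^th_s\,dW_s$. Differentiating $L_t^2$ shows that
$$\int_0^th_s^2\,ds+L_t^2=1\qquad(0\le t\le1).\tag{A3}$$
Itô's formula and $I''=-1/I$ give, for $t<1$,
$$d\{L_tI(M_t)\}=L_tI'(M_t)\sigma_t\,dW_t-h_t\sigma_t\,dt.$$
Thus $L_tI(M_t)+\int_0^th_s\sigma_s\,ds$ is a nonnegative local martingale. By (A3) and the Cauchy–Schwarz inequality, it is bounded by the integrable variable $\phi(0)+(\int_0^1\sigma_s^2\,ds)^{1/2}$. Its mean is therefore $I(p)$, including in the limit $t\uparrow1$.

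The Itô isometry gives $E\int_0^1h_s\sigma_s\,ds=E(\eta B_1)$. Together with (A2), this yields
$$E(\eta B_1)+E\omega(\eta)=I(p).\tag{A4}$$

**Step 3: an exactly normal score.** Fix $\rho\in[0,1]$ and put $q=(1-\rho^2)^{1/2}$. Fix $\alpha,\beta\ge0$ with $\alpha^2+\beta^2=1$. Define
$$k_t=\alpha q+\beta\rho h_t,\qquad D=\int_0^1(\alpha\rho-\beta qh_t)^2\,dt,$$
$$G=\int_0^1k_t\,dW_t+\beta L_1Z_2+D^{1/2}Z_3.$$
We have $k_t^2+(\alpha\rho-\beta qh_t)^2=\alpha^2+\beta^2h_t^2$. Hence (A3) gives
$$\int_0^1k_t^2\,dt+\beta^2L_1^2+D=1\quad\text{almost surely.}$$
Integrating out $Z_2$ and $Z_3$, we obtain for real $\theta$
$$Ee^{i\theta G}=e^{-\theta^2/2}\,E\exp\Big(i\theta\int_0^1k_t\,dW_t+\frac{\theta^2}2\int_0^1k_t^2\,dt\Big).$$
The last exponential is the terminal value of a local martingale that starts at one and has modulus at most $e^{\theta^2/2}$. Its mean is one. So $G$ is standard normal.

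**Step 4: the inequality.** Note that $\int_0^1k_t\,dW_t=\alpha qZ_1+\beta\rho B_1$. Lemma 1, (A1), (A2) and (A4) give
$$\begin{aligned}N(\eta_+)\ge E(\eta_+G)&=\alpha qN(\eta)+\beta\rho E(\eta B_1)+\beta E\{\omega(\eta)r(X)\}\\&=\alpha qN(\eta)+\beta\rho I(p)+\beta E[\omega(\eta)\{r(X)-\rho\}].\end{aligned}\tag{A5}$$
Take $\rho=\bar r$, so that the last term vanishes. Then $R_+\ge\alpha qR+\beta\bar r$. Maximizing over $(\alpha,\beta)$ gives
$$R_+^2\ge(1-\bar r^2)R^2+\bar r^2,$$
which is (3).

**Step 5: the case of equality.** Suppose that $0<R,\bar r<1$ and that equality holds in (3). Then $0<R_+<1$. Take $\rho=\bar r$ and $(\alpha,\beta)=(qR,\bar r)/R_+$. Equality holds in (A5), so Lemma 1 gives $\eta_+=\psi(G)$ for some nondecreasing $\psi$. Since $R_+>0$, $\psi$ is not almost everywhere constant.

Condition on all variables except $Z_3$. This fixes $\eta_+$. On $\{D>0\}$, however, $G$ still has a positive density on the whole line, which would force $\psi$ to be almost everywhere constant. Hence $D=0$ almost surely.

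It follows that $h_t=\alpha\bar r/(\beta q)=R$ for almost every $t$. Therefore $B_t=RW_t$, $L_t^2=1-R^2t$, and
$$R_+G=RZ_1+\bar r(1-R^2)^{1/2}Z_2.\tag{A6}$$
Another application of Itô's formula gives $d\{L_t\Phi^{-1}(M_t)\}=dB_t$. Since $\Phi^{-1}(M_0)=-\Delta$, letting $t\uparrow1$ shows that
$$\eta=\Phi\{(RZ_1-\Delta)/(1-R^2)^{1/2}\}.\tag{A7}$$

Let $\psi_0(x)=\Phi\{(R_+x-\Delta)/(1-R_+^2)^{1/2}\}$. By (A6), (A7) and (A1),
$$E\{\psi_0(G)\mid Z_1\}=\eta=E\{\psi(G)\mid Z_1\}.$$
The pair $(G,Z_1)$ is bivariate normal with correlation $R/R_+>0$. Conditional expectation multiplies the $n$th Hermite coefficient by $(R/R_+)^n$, so it is injective on square-integrable functions. Thus $\psi=\psi_0$ almost everywhere, which is (4). By (A7) and (4), $Z_1$ is a function of $X$ and $Z_2$ is a function of $(X,T)$.

Conversely, assume (4). Integrating out $Z_2$ gives (A7). Part 3 of Lemma 2 then shows that $R_+^2=R^2+\bar r^2(1-R^2)$, so equality holds in (3). $\square$

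### A.3 Proof of Theorem 2

Let $X$ and $T$ be independent standard normal variables. Put
$$R_*^2=1-(1-R^2)(1-r^2),\qquad a=R/R_*,\qquad b=(1-a^2)^{1/2},\qquad G=aX+bT.$$
Then $0<a,b<1$. The risk $\xi_0=\Phi\{(R_*G-\Delta)/(1-R_*^2)^{1/2}\}$ defines an SGC with baseline coefficient $R$, stratum-specific coefficient $r$ and joint coefficient $R_*$. We perturb it so that only the last of these changes.

Let $\mathcal K$ be the space of smooth compactly supported functions $k$ with $Ek(T)=E\{k(T)J(T)\}=0$. We claim that
$$E\{k(T)J(x+bT)\}\ne0\quad\text{for some }k\in\mathcal K\text{ and }x\in\mathbb R.\tag{A8}$$

Suppose not. A linear functional that vanishes on the common kernel of two others is a linear combination of them. So, for every $x$,
$$J(x+bt)=c_0(x)+c_1(x)J(t)\quad\text{for almost every }t.\tag{A9}$$
The same reasoning applies when $J$ on the left is replaced by its convolution with a smooth compactly supported density. That convolution is smooth and nonconstant, so $J$ agrees almost everywhere with a smooth function. Being monotone, $J$ is itself smooth.

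Differentiating (A9) gives $bJ'(x+bt)=c_1(x)J'(t)$. A single zero of $J'$ would force $J'\equiv0$, so $J'>0$. Taking logarithmic derivatives in $t$ gives
$$b(\log J')'(x+bt)=(\log J')'(t)\quad\text{for all }x,t.$$
Hence $(\log J')'$ is constant, and the constant is zero because $b\ne1$. Then $J$ is linear, a contradiction. This proves (A8).

The expectation in (A8) is continuous in $x$. We can therefore choose a smooth compactly supported $l$ such that $\delta=l(X)k(T)$ satisfies $E\{\delta J(G)\}<0$. Let the risk be $\xi_\varepsilon=\xi_0+\varepsilon\delta$. For small $\varepsilon>0$ it lies in $(0,1)$ and is strictly increasing in both variables.

Since $Ek(T)=0$, the prevalence and the baseline risk are unchanged. Within each stratum, the normal score of $\xi_\varepsilon$ is still $T$. Since $E\{k(T)J(T)\}=0$, every stratum-specific coefficient is still $r$.

Let $G_\varepsilon$ be the unconditional normal score of $\xi_\varepsilon$. As $\varepsilon\to0$, $\xi_\varepsilon$ converges uniformly to $\xi_0$, whose law is continuous. So $G_\varepsilon\to G$ almost surely. The variables $J(G_\varepsilon)$ share one integrable law, so $J(G_\varepsilon)\to J(G)$ in $L^1$.

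The rearrangement inequality gives $E\{\xi_0J(G_\varepsilon)\}\le E\{\xi_0J(G)\}$. Therefore, for small $\varepsilon>0$,
$$E\{\xi_\varepsilon J(G_\varepsilon)\}\le E\{\xi_0J(G)\}+\varepsilon E\{\delta J(G_\varepsilon)\}<G_J(R_*,p).$$
Thus $R_J(X,T)<R_*$. $\square$

### A.4 Proof of Theorem 3

Let primes on random variables denote an independent copy. The AUC of a score $S$ equals
$$\frac12+\frac{E\{(\eta-\eta')\operatorname{sgn}(S-S')\}}{4p(1-p)},$$
which is largest at $S=\eta$. Put $g(t)=P(\eta>t)$. Since $E|\eta-\eta'|=2\int_0^1g(1-g)$, we have
$$\int_0^1g=p,\qquad\int_0^1I(g)=RI(p),\qquad\int_0^1g(1-g)=p(1-p)(2A-1).\tag{A10}$$

*Lower bound.* Define $K$ on $[0,1/4]$ by $K\{u(1-u)\}=I(u)$. At $u=\Phi(-s)$, $s>0$, its derivative is $s/\{2\Phi(s)-1\}$, which increases with $s$. Since $u(1-u)$ decreases with $s$, the function $K$ is increasing and concave. Jensen's inequality gives
$$RI(p)\le K\{p(1-p)(2A-1)\}.$$
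With $u=\Phi(-z)$ we have $RI(p)=I(u)=K\{u(1-u)\}$, and the lower bound follows.

It is attained when $\eta$ takes the values $0$, $(p-u)/(1-2u)$ and $1$ with probabilities $u$, $1-2u$ and $u$. This law is well defined because $u<p\le1/2$.

*Upper bound.* On $(0,1/2)$, the function $v^3H''(v)$ tends to zero at the origin and has derivative $v^2I'(v)/I(v)^2>0$. Both one-sided derivatives of $H$ at $1/2$ equal $-4\phi(0)$. Hence $H$ is convex and strictly decreasing on $(0,1]$.

Concavity of $K$ gives $I(w)\ge4\phi(0)w(1-w)$, so $I(w)\ge wH(w)$ on $(0,1]$. Jensen's inequality for the probability measure $g(t)\,dt/p$ now gives
$$RH(p)=\frac1p\int_0^1I(g)\ge H\Big(\frac1p\int_0^1g^2\Big)=H\{1-(1-p)(2A-1)\}.$$
This is the upper bound.

If $v\le1/2$, it is attained by $g=v$ on an interval of length $p/v$, followed by $g=0$. If $v>1/2$, it is attained by $g=1$ on an interval of length $p(2v-1)$, then $g=1/2$ on an interval of length $4p(1-v)$, and then $g=0$.

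*Intermediate values.* The three integrals in (A10) are linear in the law of $g$ under Lebesgue measure. Every law on $[0,1]$ is the law of a nonincreasing right-continuous $g$, and so arises from some risk. Mixing the two extremal laws of $g$ keeps $p$ and $R$ fixed and produces every intermediate $A$. $\square$

### A.5 Proofs for Sections 4.2–4.4

For Proposition 1, the case $c=0$ is trivial. Otherwise
$$G=\frac{c^{\top}\Sigma_{XX}^{-1}V}{(c^{\top}\Sigma_{XX}^{-1}c)^{1/2}}$$
is standard normal, and $E(\eta G)=I(p)(c^{\top}\Sigma_{XX}^{-1}c)^{1/2}$. Lemma 1 gives the inequality and its equality case.

For Corollary 3, apply (A5) to the outcome $1\{Y>y\}$, with the same $\rho,\alpha,\beta$ for every $y$. The last term of (A5) is nonnegative, and thresholds with $p_y\in\{0,1\}$ contribute zero. Integrating against $\nu$ gives
$$R(X,T)\ge\alpha(1-\rho^2)^{1/2}R(X)+\beta\rho.$$
Maximizing over $(\alpha,\beta)$ proves the result.

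For Section 4.4, let $(Y_n,S_n)$ converge in law to $(Y,S)$, where $S$ has a continuous distribution. The distribution functions of $S_n$ then converge uniformly, so $(Y_n,Z_{S_n})$ converges in law to $(Y,Z_S)$. Each $Z_{S_n}$ is standard normal, which gives uniform integrability and $E(Y_nZ_{S_n})\to E(YZ_S)$. Thus $r_N$ is weakly continuous at the population law, and the continuous mapping theorem applies. $\square$

## References

Azadkia, M. and Chatterjee, S. (2021). A simple measure of conditional dependence. *Ann. Statist.* 49, 3070–3102.

Backhoff-Veraguas, J., Beiglböck, M., Huesmann, M. and Källblad, S. (2020). Martingale Benamou–Brenier: a probabilistic perspective. *Ann. Probab.* 48, 2258–2289.

Barthe, F. and Maurey, B. (2000). Some remarks on isoperimetry of Gaussian type. *Ann. Inst. H. Poincaré Probab. Statist.* 36, 419–434.

Bass, R. F. (1983). Skorokhod imbedding via stochastic integrals. *Séminaire de Probabilités XVII*, 221–224.

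Bobkov, S. G. (1997). An isoperimetric inequality on the discrete cube, and an elementary proof of the isoperimetric inequality in Gauss space. *Ann. Probab.* 25, 206–214.

Capitaine, M., Hsu, E. P. and Ledoux, M. (1997). Martingale representation and a simple proof of logarithmic Sobolev inequalities on path spaces. *Electron. Commun. Probab.* 2, 71–81.

Chernoff, H. and Savage, I. R. (1958). Asymptotic normality and efficiency of certain nonparametric test statistics. *Ann. Math. Statist.* 29, 972–994.

Dey, D. and Zipunnikov, V. (2019). Connecting population-level AUC and latent scale-invariant $R^2$ via Semiparametric Gaussian Copula and rank correlations. arXiv:1910.14233.

Dey, D. and Zipunnikov, V. (2022). Regression and dimension reduction for multivariate mixed-type data via Semiparametric Gaussian Copula. arXiv:2205.06868.

Dong, J., Roth, A. and Su, W. J. (2022). Gaussian differential privacy. *J. R. Statist. Soc. B* 84, 3–37.

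Dreyfuss, J. M., Levner, D., Galagan, J. E., Church, G. M. and Ramoni, M. F. (2012). How accurate can genetic predictions be? *BMC Genomics* 13, 340.

Eldan, R. (2015). A two-sided estimate for the Gaussian noise stability deficit. *Invent. Math.* 201, 561–624.

Fan, J., Liu, H., Ning, Y. and Zou, H. (2017). High dimensional semiparametric latent graphical model for mixed data. *J. R. Statist. Soc. B* 79, 405–421.

Pearson, K. (1909). On a new method of determining correlation between a measured character A, and a character B. *Biometrika* 7, 96–105.

Sabroso-Lasa, S., Esteban, L. M., Alcalá-Nalvaiz, T., Jurado, F. J. and Malats, N. (2026). Evaluating the role of correlation among markers in prediction models. arXiv:2606.02062.

Su, J. Q. and Liu, J. S. (1993). Linear combinations of multiple diagnostic markers. *J. Am. Statist. Assoc.* 88, 1350–1355.

Tanaka, H. (1973). An inequality for a functional of probability distributions and its application to Kac's one-dimensional model of a Maxwellian gas. *Z. Wahrsch. Verw. Gebiete* 27, 47–52.

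Wray, N. R., Yang, J., Goddard, M. E. and Visscher, P. M. (2010). The genetic interpretation of area under the ROC curve in genomic profiling. *PLoS Genet.* 6, e1000864.

Yule, G. U. (1907). On the theory of correlation for any number of variables, treated by a new system of notation. *Proc. R. Soc. Lond. A* 79, 182–193.
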